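\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Div}{div}

\title[Attainable Solutions of Linear Elliptic Equations]
{A Characterization of Attainable Solutions\\ for a Linear Elliptic Equation\\ with $L^2$ Skew-Symmetric Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Dirichlet problem for $-\Div(A\nabla y)=f$ in a bounded Lipschitz domain of $\R^N$, $N\ge2$. Here $f\in H^{-1}$, the symmetric part of $A$ is bounded and uniformly elliptic, and the skew-symmetric part is only square integrable. A weak solution is called attainable if it is a weak $H^1_0$-limit of solutions for bounded skew-symmetric parts that converge in $L^2$. We prove that a weak solution is attainable if and only if it satisfies the entropy inequalities up to the boundary. It is attainable with strong convergence if and only if these inequalities are equalities. As a consequence, we find the variational limit of the optimal control problem in coefficients when an $L^2$-compact class of controls is replaced by the bounded controls $L^2$-close to it. Examples in dimension three show that the energy equality does not imply attainability, and that the attainable solutions of one equation need not form a convex set.
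\end{abstract}

\maketitle

This paper is motivated by the optimal control problem (OCP) in coefficients
\begin{equation}\label{0.1}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega A^{sym}\nabla y\cdot\nabla y\,dx\\[1ex]
\text{over all pairs with }\ A\in\mathfrak A_{ad},\quad y\in H^1_0(\Omega),\\[.5ex]
-\Div\big(A^{sym}\nabla y+A^{skew}\nabla y\big)=f\quad\text{in }\Omega,
\end{array}\right.
\end{equation}
which was studied by Horsin and Kogut \cite{HK}. The matrix $A^{sym}$ is bounded and uniformly elliptic, while $A^{skew}$ is only square integrable. The state equation describes steady diffusion in an incompressible flow with stream matrix $A^{skew}$ \cite{FP,Zh97}.

Solutions of this equation are constructed by approximating $A^{skew}$ in $L^2$ by bounded skew-symmetric matrices. The limits are known as approximation, approximable or attainable solutions. Zhikov \cite{Zh04} observed that they satisfy the energy inequality, and he found a weak solution that violates it. So the equation has solutions that no such approximation produces, and one would like to recognize the attainable ones. Horsin and Kogut point out that the structure of the attainable set is unknown. For the limit pairs of their regularization of \eqref{0.1}, they ask whether the set is convex, whether it is closed, and whether it contains an optimal pair \cite[Section 3]{HK}.

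Most earlier results give conditions under which there is nothing to select. Weak solutions are unique if $\|A^{skew}\|_{L^p}=o(p)$ as $p\to\infty$ \cite{Zh04}, and more generally if $A^{skew}$ is exponentially integrable \cite{Sur}. For coefficients in $BMO$ there is also a regularity theory \cite{SSSZ}. The papers \cite{HK,HKW} approach the remaining solutions by a different approximation, with perforated domains and fictitious controls. To our knowledge, no necessary and sufficient condition for attainability has been available.

Our main result, stated in Section~\ref{S2}, is such a condition. It holds in every bounded Lipschitz domain of $\R^N$, $N\ge2$, for every $A^{skew}\in L^2$ and every $f\in H^{-1}(\Omega)$. \emph{A weak solution $y$ is attainable if and only if}
\begin{equation}\label{0.2}
\int_\Omega A\nabla y\cdot\nabla\big(\varphi\,h(y)\big)\,dx\le\langle f,\varphi\,h(y)\rangle
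\end{equation}
\emph{for all nonnegative $\varphi\in C_0^\infty(\R^N)$ and all bounded nondecreasing Lipschitz functions $h$ with $h(0)=0$.} The integrand is integrable because $A^{skew}\nabla y\cdot\nabla y=0$ pointwise. Conditions of this kind come from the theory of entropy and renormalized solutions \cite{DL,B6}; see \cite{BC} for equations with drift. Their necessity is a simple semicontinuity statement. The substance of the theorem is that they are the only obstruction.

The proof of sufficiency occupies Sections~\ref{S3}--\ref{S5}. In Section~\ref{S3} we show that a flux which is small in $L^1$ and has the dissipative sign can be produced by a skew-symmetric matrix which is small in $L^2$. The mechanism is the enhancement of diffusion by shear flows, which goes back to Taylor \cite{Tay}. By duality, a non-attainable solution then violates an analogue of \eqref{0.2} for a wider class of test functions, and the violation persists under small perturbations of $y$. The main difficulty is to use these perturbations to contradict \eqref{0.2} itself.

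For $N\ge3$ we do this in Section~\ref{S4} by changing $y$ near curves, which have zero capacity. Thin fibres play a related role in \cite{CS}. In the plane, curves have positive capacity and may have to cross. Section~\ref{S5} therefore uses another argument: we lift the flux to the graph of $y$ and decompose it into curves by Smirnov's theorem \cite{Smi}. The lifting is in the spirit of the kinetic and Lagrangian descriptions of scalar conservation laws \cite{LPT,Mar}.

In Section~\ref{S6} we identify the limit of \eqref{0.1} when a compact class $\mathfrak A_{ad}$ is replaced by the bounded controls in a shrinking $L^2$-neighbourhood of it. The limit problem has \eqref{0.2} as an additional constraint, and the energy defect appears in its cost. In Section~\ref{S7} we apply the criterion to point singularities of Zhikov's type in $\R^3$. We find a non-attainable solution that satisfies the energy equality. We also find an equation whose set of attainable solutions is not convex, although such sets are always closed.

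Our approximating matrices are only required to be bounded, skew-symmetric and convergent in $L^2$, and they depend on the solution to be attained. The regularization in \cite[Section 3]{HK} imposes pointwise bounds in addition. For that narrower scheme \eqref{0.2} remains necessary, but we do not claim that it is sufficient.

\section{Notation and Preliminaries}\label{S1}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded connected open set with Lipschitz boundary. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $H^1_0(\Omega)$ has the norm $\|\nabla\cdot\|_2$, its elements are extended by zero, and $\langle\cdot,\cdot\rangle$ is its pairing with $H^{-1}(\Omega)$. We put $s^\pm=\max\{\pm s,0\}$ and $T_M(s)=\max\{-M,\min\{s,M\}\}$.

\medskip\noindent\textit{Matrices.}
Fix $0<\alpha\le\beta$. Let $\mathfrak A$ be the set of measurable matrices $A=S+K$ such that $S=A^{sym}$ is symmetric with $\alpha\,\mathrm{Id}\le S\le\beta\,\mathrm{Id}$ a.e., and $K=A^{skew}$ is skew-symmetric with entries in $L^2(\Omega)$. Matrices carry the operator norm. We say that $(A_k,y_k)$ $\tau$-converges to $(A,y)$ if $A_k\to A$ strongly in $L^2$ and $y_k\rightharpoonup y$ weakly in $H^1_0(\Omega)$.

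\medskip\noindent\textit{A partition of unity.}
Fix an even function $\omega\in C_0^\infty(-1,1)$ which is nonincreasing on $[0,1]$ and satisfies $\omega(s)+\omega(1-s)=1$ there. The functions
\[
\omega^r_q(x)=\prod_{i=1}^N\omega\big((x_i-q_i)/r\big),\qquad q\in r\mathbb Z^N,
\]
form a partition of unity. In a neighbourhood of a closed lattice edge $[q,q']$, only $\omega^r_q$ and $\omega^r_{q'}$ are different from zero. They are monotone along this edge.

\medskip\noindent\textit{Precise representatives.}
Let $u_{p,r}$ be the mean of $u$ over the ball $B(p,r)$. We set $u^*(p)=\lim_{r\to0}u_{p,r}$ whenever this limit exists and is finite. Poincar\'e's inequality on dyadic balls gives
\begin{equation}\label{1.1}
|u^*(p)-u_{p,r}|\le Cr\sup_{0<\rho\le r}|\nabla u|_{p,\rho},
\end{equation}
and $u^*(p)$ exists if the supremum is finite. In the plane we use the following form of the Courant--Lebesgue lemma.

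\begin{lemma}\label{L1.1}
There is an absolute constant $C_0$ such that the following holds for all $u\in H^1(\R^2)$.
\begin{enumerate}
\item[(i)] Suppose that $u^*$ exists on a set $E$ which meets $\partial B(p,r)$ for a.e. $r\in(\rho/2,\rho)$. Then there is $x\in E\cap B(p,\rho)$ with
\[
|u^*(x)-u_{p,\rho}|\le C_0\|\nabla u\|_{L^2(B(p,\rho))}.
\]
\item[(ii)] Let $\gamma:[0,\delta]\to\R^2$ be continuous and nonconstant on every interval $[0,\e]$. Let $Z\subset[0,\delta]$ satisfy $\mathcal H^1(\gamma(Z))=0$. If $u^*(\gamma(s))$ exists for $s\notin Z$ and tends to $c$ as $s\to0$, $s\notin Z$, then $u^*(\gamma(0))=c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $C^1$-functions $x\mapsto u_{x,\e}$ converge to $u$ in $H^1$. Hence, along a sequence $\e\to0$, they converge in $H^1(\partial B(p,r))$, and thus uniformly on this circle, for a.e. $r$. The uniform limit equals $u^*$ wherever $u^*$ exists. By Fubini's theorem and Poincar\'e's inequality,
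\[
\int_{\partial B(p,r)}\big(\rho^{-1}|u-u_{p,\rho}|^2+\rho|\nabla u|^2\big)\,d\mathcal H^1\le C\|\nabla u\|^2_{L^2(B(p,\rho))}
\]
for $r$ in a subset of $(\rho/2,\rho)$ of positive measure. The Sobolev inequality on the circle now gives (i). For (ii), apply (i) with $p=\gamma(0)$ and $E=\gamma([0,\e]\setminus Z)$. Let $\rho\to0$, and then $\e\to0$.
\end{proof}

\noindent\textit{Solenoidal measures.}
We shall use the following decomposition theorem of Smirnov \cite[Theorem A]{Smi}; see also \cite[Theorem 3.1 and Corollary 4.1]{PS}.

\begin{theorem}\label{T1.2}
Let $\mathbf T$ be a finite $\R^3$-valued Borel measure on $\R^3$ with $\Div\mathbf T=0$, and let $l>0$. Then there is a positive Borel measure $\eta$ on the set of $1$-Lipschitz curves $\Gamma:[0,l]\to\R^3$, with total mass $|\mathbf T|(\R^3)/l$, such that
\[
\int X\cdot d\mathbf T=\int\!\!\int_0^lX(\Gamma(s))\cdot\dot\Gamma(s)\,ds\,d\eta(\Gamma)
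\]
for all bounded Borel vector fields $X$.
\end{theorem}

Let $\nu=d\mathbf T/d|\mathbf T|$. The choice $X=\nu$ shows that $\dot\Gamma(s)=\nu(\Gamma(s))$ for $ds\,d\eta$-a.e. $(s,\Gamma)$. It follows that $|\mathbf T|$ is the image of $ds\,d\eta$ under the map $(s,\Gamma)\mapsto\Gamma(s)$.

\section{Setting of the Problem and Entropy Solutions}\label{S2}

Let $f\in H^{-1}(\Omega)$ and $A=S+K\in\mathfrak A$. A function $y\in H^1_0(\Omega)$ is a \emph{weak solution} if
\begin{equation}\label{2.1}
\int_\Omega(S+K)\nabla y\cdot\nabla\varphi\,dx=\langle f,\varphi\rangle\qquad\forall\,\varphi\in C_0^\infty(\Omega).
\end{equation}
In this case the functional $\varphi\mapsto\int_\Omega K\nabla y\cdot\nabla\varphi\,dx$ has a continuous extension to $H^1_0(\Omega)$. As in \cite{Zh04,HK}, we denote it by
\[
[y,\psi]_A=\langle f,\psi\rangle-\int_\Omega S\nabla y\cdot\nabla\psi\,dx.
\]
By the energy inequality and the energy equality we mean $[y,y]_A\ge0$ and $[y,y]_A=0$, respectively. If $K$ is bounded, there is a unique weak solution $y(A,f)$, and
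\begin{equation}\label{2.2}
\|\nabla y(A,f)\|_2\le\alpha^{-1}\|f\|_{H^{-1}}.
\end{equation}

\begin{definition}\label{D2.1}
A weak solution $y$ is \emph{attainable} if there are bounded skew-symmetric matrices $K_k\to K$ in $L^2$ such that $y(S+K_k,f)\rightharpoonup y$ in $H^1_0(\Omega)$. It is \emph{strongly attainable} if the $K_k$ can be chosen so that the solutions converge strongly.
\end{definition}

Let $y$ be a weak solution. We denote by $\mathcal T_M$ the set of all $\psi\in H^1_0(\Omega)$ such that
\begin{equation}\label{2.3}
\nabla\psi=\theta\nabla y+m,\qquad|\theta|\le M,\quad|m|\le M,
\end{equation}
for some measurable function $\theta$ and vector field $m$. For such $\psi$ the function $K\nabla y\cdot\nabla\psi=K\nabla y\cdot m$ is integrable. So we can define on $\mathcal T=\bigcup_M\mathcal T_M$ the linear functional
\begin{equation}\label{2.4}
\D(\psi)=\langle f,\psi\rangle-\int_\Omega A\nabla y\cdot\nabla\psi\,dx=[y,\psi]_A-\int_\Omega K\nabla y\cdot m\,dx.
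\end{equation}
It vanishes on $C_0^\infty(\Omega)$, and $\D(y)=[y,y]_A$.

\begin{definition}\label{D2.2}
A weak solution $y$ is an \emph{entropy solution} if
\begin{equation}\label{2.5}
\D\big(\varphi\,h(y)\big)\ge0
\end{equation}
for all nonnegative $\varphi\in C_0^\infty(\R^N)$ and all bounded nondecreasing Lipschitz functions $h:\R\to\R$ with $h(0)=0$. It is a \emph{renormalized solution} if equality holds for all such $\varphi$ and $h$.
\end{definition}

Note that $\varphi$ need not vanish on $\partial\Omega$. We can now state the main result.

\begin{theorem}\label{T2.3}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $A\in\mathfrak A$ and $f\in H^{-1}(\Omega)$. For a weak solution $y$ the following holds.
\begin{enumerate}
\item[(a)] $y$ is attainable if and only if it is an entropy solution.
\item[(b)] $y$ is strongly attainable if and only if it is a renormalized solution. This is the case if and only if $y$ is an entropy solution with $[y,y]_A=0$.
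\end{enumerate}
In both statements the matrices $K_k$ can be taken with entries in $C_0^\infty(\Omega)$.
\end{theorem}

\begin{remark}
The functional $\D$ is determined by $K$ and $y$. It does not change when a bounded skew-symmetric matrix is added to $K$. Therefore the attainability of a given function $y$ is not affected by such an addition, or by a change of $S$, provided that $f$ is changed accordingly.
\end{remark}

The proof will be completed at the end of Section~\ref{S5}. We first collect the elementary properties of entropy solutions.

\begin{lemma}\label{L2.5}
Let $y$ be a weak solution.
\begin{enumerate}
\item[(i)] Each $\mathcal T_M$ is compact in $L^2(\Omega)$, and $\D$ is $L^2$-continuous on it.
\item[(ii)] Let $\Psi:\R^N\times\R\to\R$ be Lipschitz with $\Psi(\cdot,0)=0$ on $\partial\Omega$. Then $\Psi(\cdot,y)\in\mathcal T$. If $y$ is an entropy solution and $\Psi$ is nondecreasing in the last variable, then $\D(\Psi(\cdot,y))\ge0$.
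\end{enumerate}
\end{lemma}
\begin{proof}
A sequence in $\mathcal T_M$ has a subsequence along which $\psi$ converges weakly in $H^1_0(\Omega)$ and $\theta,m$ converge weakly-$*$ in $L^\infty$. Both \eqref{2.3} and \eqref{2.4} pass to the limit. This proves (i).

The function $\Psi(\cdot,0)$ is a uniform limit in $\Omega$ of $C_0^\infty(\Omega)$-functions with uniformly bounded gradients. By (i), it belongs to $\mathcal T$ and $\D(\Psi(\cdot,0))=0$. Subtracting it, we may assume that $\Psi(\cdot,0)\equiv0$. Put
\[
\psi_r=\sum_q\omega^r_q\,h_q(y),\qquad h_q(t)=T_{1/r}\big(\Psi(q,t)\big).
\]
Then $\psi_r\to\Psi(\cdot,y)$ in $L^2(\Omega)$ as $r\to0$. Since $\sum_q\nabla\omega^r_q=0$ and $|h_q-h_{q'}|\le C|q-q'|$, all $\psi_r$ belong to the same $\mathcal T_M$. Under the additional assumptions, \eqref{2.5} gives $\D(\psi_r)\ge0$. Thus (ii) follows from (i).
\end{proof}

\begin{lemma}\label{L2.6}
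Let $y$ be an entropy solution. Then $[y,y]_A\ge0$, with equality if and only if $y$ is renormalized. Moreover, there is a finite measure $\mu\ge0$ on $\R^{N+1}$ such that
\begin{equation}\label{2.6}
\D\big(\Phi(\cdot,y)-\Phi(\cdot,0)\big)=\int\partial_t\Phi\,d\mu\qquad\forall\,\Phi=\Phi(x,t)\in C_0^\infty(\R^{N+1}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi$ be Lipschitz with $\Psi(\cdot,0)=0$ and $0\le\partial_t\Psi\le1$. Lemma~\ref{L2.5}, applied to $\Psi$ and to $t-\Psi$, gives
\begin{equation}\label{2.7}
0\le\D(\Psi(\cdot,y))\le[y,y]_A.
\end{equation}
Hence $[y,y]_A\ge0$, and $y$ is renormalized if $[y,y]_A=0$. Conversely, if $y$ is renormalized, then $[y,y]_A=\lim_{M\to\infty}\D(T_M(y))=0$.

For $\xi\in C_0^\infty(\R^{N+1})$ put $\Psi_\xi(x,t)=\int_0^t\xi(x,s)\,ds$. By \eqref{2.7}, the linear functional $\xi\mapsto\D(\Psi_\xi(\cdot,y))$ is positive, and it is at most $[y,y]_A$ when $0\le\xi\le1$. It is therefore given by a finite measure $\mu\ge0$. The choice $\xi=\partial_t\Phi$ yields \eqref{2.6}.
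\end{proof}

\begin{proposition}\label{P2.7}
Let $A_k,A\in\mathfrak A$, and let $y_k$ be entropy solutions for $A_k$ and $f$. If $(A_k,y_k)$ $\tau$-converges to $(A,y)$, then $y$ is an entropy solution for $A$ and $f$. In particular, every attainable solution is an entropy solution.
\end{proposition}
\begin{proof}
Identity \eqref{2.1} passes to the limit because $A_k^t\nabla\varphi\to A^t\nabla\varphi$ in $L^2$. With $g(t)=\int_0^t\sqrt{h'(s)}\,ds$, inequality \eqref{2.5} for $y_k$ reads
\[
\int_\Omega\varphi\,\big|S_k^{1/2}\nabla g(y_k)\big|^2dx+\int_\Omega\nabla y_k\cdot h(y_k)A_k^t\nabla\varphi\,dx\le\langle f,\varphi\,h(y_k)\rangle.
\]
We have $S_k^{1/2}\nabla g(y_k)\rightharpoonup S^{1/2}\nabla g(y)$ in $L^2$, so the first term is lower semicontinuous. The other two terms converge, since $h(y_k)A_k^t\nabla\varphi$ converges strongly in $L^2$ and $\varphi h(y_k)$ converges weakly in $H^1_0(\Omega)$. For the last assertion, observe that $\D=0$ when the matrix is bounded.
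\end{proof}

\section{On a Dual Description of Non-Attainable Solutions}\label{S3}

We begin by producing a prescribed flux with rapidly oscillating shear flows. In this section $C$ denotes constants that depend only on $\Omega,\alpha,\beta$ and the fixed data.

\begin{lemma}\label{L3.1}
Let $S+K'\in\mathfrak A$ be bounded, let $v\in H^1_0(\Omega)$, and let $j:\Omega\to\R^N$ be measurable with finitely many values. Then there are bounded skew-symmetric matrices $R_k$ and functions $v_k\rightharpoonup v$ in $H^1_0(\Omega)$ such that $\|R_k\|_2^2\le\beta\|j\|_1$ and
\begin{multline*}
\limsup_{k\to\infty}\big\|\Div\big((S+K'+R_k)\nabla v_k-(S+K')\nabla v-j\big)\big\|^2_{H^{-1}}\\
\le2\beta\int_\Omega\big(|j|+2(j\cdot\nabla v)^-\big)\,dx.
\end{multline*}
\end{lemma}
\begin{proof}
Let $p:\R\to\{-1,1\}$ be periodic with mean zero, and let $P$ be a bounded primitive of $p$. For a constant unit vector $n$ put $p_k(x)=p(k\,n\cdot x)$. We need two facts.
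\begin{enumerate}
\item[(j)] If $a\in L^2(\Omega)$, there are $w_k\rightharpoonup0$ in $H^1_0(\Omega)$ with $\nabla w_k-ap_kn\to0$ in $L^2$.
\item[(jj)] If $V\in L^2(\Omega;\R^N)$ and $V\cdot n=0$, then $\Div(p_kV)\to0$ in $H^{-1}(\Omega)$.
\end{enumerate}
For smooth compactly supported $a$, take $w_k=k^{-1}aP(k\,n\cdot x)$. For smooth compactly supported $V$, we have $\Div(p_kV)=p_k\Div V\rightharpoonup0$ in $L^2$. The general case of both facts follows by density.

On each set where $j$ takes a given nonzero value, choose a constant unit vector $n\perp j$, and put
\[
a=\Big(\frac{|j|+|j\cdot\nabla v|}{Sn\cdot n}\Big)^{1/2},\qquad R_k\xi=\frac{p_k}{a}\big((n\cdot\xi)\,j-(j\cdot\xi)\,n\big).
\]
Where $j=0$, put $a=0$ and $R_k=0$. Then $|R_k|^2\le\beta|j|$. We apply (j) to the restrictions of $a$ to these finitely many sets and add the results. This gives $v_k\rightharpoonup v$ with $\nabla v_k-\nabla v-ap_kn\to0$ in $L^2$. Since $p_k^2=1$,
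\[
(S+K'+R_k)(\nabla v+ap_kn)=(S+K')\nabla v+j+p_kV,
\]
where $V=0$ on $\{j=0\}$ and otherwise
\[
V=a(S+K')n+a^{-1}\big((n\cdot\nabla v)\,j-(j\cdot\nabla v)\,n\big).
\]
This field is square integrable. By (jj), the upper limit in the statement is at most $\|V\cdot n\|_2^2$. Finally, $V\cdot n=a^{-1}\big(|j|+2(j\cdot\nabla v)^-\big)$, and hence $(V\cdot n)^2\le2\beta\big(|j|+2(j\cdot\nabla v)^-\big)$.
\end{proof}

The positive part of $j\cdot\nabla v$ does not enter these estimates. This is what allows a small perturbation of the matrix to dissipate a fixed amount of energy.

For a weak solution $y$ and for $v\in H^1_0(\Omega)$ we define
\begin{multline}\label{3.1}
\mathcal J(v)=\inf_{j\in L^2(\Omega;\R^N)}\Big\{\|j-K\nabla y\|_1+2\int_\Omega(j\cdot\nabla v)^-dx\\
+\|f+\Div(S\nabla y+j)\|_{H^{-1}}\Big\}.
\end{multline}

\begin{lemma}\label{L3.2}
Suppose that for every $\e>0$ there is $v\in H^1_0(\Omega)$ with $\|\nabla(v-y)\|_2<\e$ and $\mathcal J(v)<\e$. Then $y$ is attainable.
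\end{lemma}
\begin{proof}
Let $\e<1$. Choose such a $v$, a field $j$ for which the expression in \eqref{3.1} is less than $\e$, and a bounded skew-symmetric $K'$ with $\|K'-K\|_2<\e$. After a small change of $j$ in $L^2$, we may assume that $j'=j-K'\nabla v$ takes finitely many values. We have
\begin{gather*}
\|j'\|_1\le C\e,\qquad j'\cdot\nabla v=j\cdot\nabla v,\\
\big\|f+\Div\big((S+K')\nabla v+j'\big)\big\|_{H^{-1}}\le C\e.
\end{gather*}
Apply Lemma~\ref{L3.1} to $j'$, and put $K_\e=K'+R_k$ with $k$ large. Then
\begin{gather*}
\|K_\e-K\|_2\le C\sqrt\e,\qquad\|v_k-y\|_2\le C\e,\\
\big\|f+\Div\big((S+K_\e)\nabla v_k\big)\big\|_{H^{-1}}\le C\sqrt\e.
\end{gather*}
The constant in \eqref{2.2} does not depend on the skew-symmetric part. Hence $y_\e=y(S+K_\e,f)$ satisfies $\|\nabla(y_\e-v_k)\|_2\le C\sqrt\e$. Thus $y_\e\to y$ in $L^2$, and by \eqref{2.2} also weakly in $H^1_0(\Omega)$.
\end{proof}

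For $v\in H^1_0(\Omega)$ we introduce the set
\[
\mathcal L(v)=\big\{u\in H^1_0(\Omega):\ \nabla u=\theta\nabla v+m\ \text{ with }\ |\theta|\le1,\ |m|\le1\big\}.
\]
In particular, $\mathcal L(y)=\mathcal T_1$. If $v$ is of class $C^1$ in an open set, then every $u\in\mathcal L(v)$ is locally Lipschitz there. Mollifying the inequality $|\nabla u\cdot\xi|\le|\xi|+|\nabla v\cdot\xi|$, we find that
\begin{equation}\label{3.2}
\operatorname{Var}(u^*\circ\gamma)\le\operatorname{length}(\gamma)+\operatorname{Var}(v\circ\gamma)
\end{equation}
for every piecewise $C^1$ curve $\gamma$ in this open set.

\begin{proposition}\label{P3.3}
Let $y$ be a weak solution which is not attainable. Then there is an $L^2$-compact set $\mathcal B\subset\mathcal L(y)$ with the following properties.
\begin{enumerate}
\item[(i)] $\D(y+u)<0$ for all $u\in\mathcal B$.
\item[(ii)] If $v_n\to y$ strongly in $H^1_0(\Omega)$, then there are $u_n\in\mathcal L(v_n)$ which converge in $L^2$, along a subsequence, to an element of $\mathcal B$.
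\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{L3.2} there is $\e_0>0$ such that $\mathcal J(v)\ge\e_0$ whenever $\|\nabla(v-y)\|_2<\e_0$. Put
\[
\mathcal B=\{u\in\mathcal L(y):\ \D(y+u)\le-\e_0\}.
\]
This set is compact by Lemma~\ref{L2.5}, and (i) is clear.

The expression in braces in \eqref{3.1} is the maximum of
\[
\int_\Omega K\nabla y\cdot m\,dx-[y,\psi]_A+\int_\Omega j\cdot(\nabla\psi-\theta\nabla v-m)\,dx
\]
over all triples $(m,\theta,\psi)$ with $|m|\le1$, $0\le\theta\le2$ and $\psi$ in the unit ball of $H^1_0(\Omega)$. These triples form a convex weakly-$*$ compact set. The functional is affine and continuous in $j$ and in the triple separately. The minimax theorem \cite{Sion} therefore gives
\[
\mathcal J(v)=\max\Big\{\int_\Omega K\nabla y\cdot m\,dx-[y,\psi]_A:\ \nabla\psi=\theta\nabla v+m\Big\},
\]
where the triple is subject to the same bounds.

Let $(m_n,\theta_n,\psi_n)$ be maximizers for $v_n$. Then $u_n=\psi_n-v_n\in\mathcal L(v_n)$. Along a subsequence the triples converge weakly-$*$ to some $(m,\theta,\psi)$. Since $\nabla v_n\to\nabla y$ strongly, we have $\nabla\psi=\theta\nabla y+m$. By \eqref{2.4}, $-\D(\psi)=\lim\mathcal J(v_n)\ge\e_0$. Thus $u_n\to\psi-y\in\mathcal B$.
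\end{proof}

\section{Attainability of Entropy Solutions for $N\ge3$}\label{S4}

\begin{proposition}\label{P4.1}
If $N\ge3$, then every entropy solution is attainable.
\end{proposition}
\begin{proof}
Suppose that an entropy solution $y$ is not attainable, and let $\mathcal B$ be given by Proposition~\ref{P3.3}. We shall find in $\mathcal B$ a Lipschitz function of $x$ and $y(x)$.

The set $G=\{x\in\Omega:\sup_{r>0}|\nabla y|_{x,r}<\infty\}$ has full measure in $\Omega$. By \eqref{1.1}, for $x\in G$ the means $u_{x,r}$ converge to $u^*(x)$ uniformly in $u\in\mathcal L(y)$. Hence $u\mapsto u^*(x)$ is $L^2$-continuous on $\mathcal L(y)$. Since $\Omega$ is a Lipschitz domain, there is a constant $L$ such that any two distinct points $x,x'\in\Omega$ can be joined in $\Omega$ by a curve of length less than $L|x-x'|$.

Step 1. Let $x_1,\dots,x_n\in G$ be distinct. We show that some $u\in\mathcal B$ satisfies
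\begin{equation}\label{4.1}
|u^*(x)-u^*(x')|\le L|x-x'|+|y^*(x)-y^*(x')|
\end{equation}
for all $x,x'\in\{x_1,\dots,x_n\}$.

For $i<k$, join $x_i$ to $x_k$ by a smooth embedded arc $\gamma_{ik}\subset\Omega$ of length at most $L|x_i-x_k|$ which is straight near its ends. Since $N\ge3$, by general position we may assume that the arcs meet only at common endpoints.

Fix $\chi\in C_0^\infty(B(0,2))$ with $\chi=1$ on $B(0,1)$. For small $\rho>0$ put $c_i=y_{x_i,2\rho}$ and
\[
\tilde y_\rho=T_{1/\rho}\Big(y+\sum_i\chi\big((\,\cdot-x_i)/\rho\big)(c_i-y)\Big).
\]
This function is bounded and equals $c_i$ on $B(x_i,\rho)$. By Poincar\'e's inequality, $\tilde y_\rho\to y$ in $H^1_0(\Omega)$. The same inequality in $L^1$ shows that the means $|\nabla\tilde y_\rho|_{x_i,r}$ are bounded uniformly for small $r$ and $\rho$.

Using tubular neighbourhoods of the arcs, choose $w_\rho\in C^\infty(\R^N)$ which equals $c_i$ on $B(x_i,\rho)$ and is monotone along each $\gamma_{ik}$. A set of finite length has zero capacity when $N\ge3$ \cite[Section 4.7]{EG}. So there are functions $\zeta\in C_0^\infty(\Omega)$ with $0\le\zeta\le1$, equal to $1$ near the arcs, whose $H^1$-norm is arbitrarily small. Since $w_\rho-\tilde y_\rho\in H^1\cap L^\infty(\Omega)$, we can choose $\zeta$ so that
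\[
v_\rho=\tilde y_\rho+\zeta\,(w_\rho-\tilde y_\rho)\quad\text{satisfies}\quad\|\nabla(v_\rho-\tilde y_\rho)\|_2\le\rho^N.
\]
Then $v_\rho\to y$ in $H^1_0(\Omega)$, $v_\rho=w_\rho$ near the arcs, and $v_\rho=c_i$ on $B(x_i,\rho)$. The means $|\nabla v_\rho|_{x_i,r}$ vanish for $r\le\rho$ and remain uniformly bounded for small $r\ge\rho$.

Take $u_\rho\in\mathcal L(v_\rho)$ converging to some $u\in\mathcal B$ along a sequence $\rho\to0$. By \eqref{3.2},
\[
|u_\rho^*(x_i)-u_\rho^*(x_k)|\le L|x_i-x_k|+|c_i-c_k|.
\]
By \eqref{1.1}, $|u_\rho^*(x_i)-(u_\rho)_{x_i,r}|\le Cr$ with $C$ independent of $\rho$. Hence $u_\rho^*(x_i)\to u^*(x_i)$. Since $c_i\to y^*(x_i)$, we obtain \eqref{4.1}.

Step 2. For each pair $x,x'\in G$, condition \eqref{4.1} defines a closed subset of the compact set $\mathcal B$. By Step 1 these subsets have the finite intersection property. So one function $u\in\mathcal B$ satisfies \eqref{4.1} for all $x,x'\in G$. Following McShane's extension formula, put
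\[
\Psi(x,t)=t+\inf_{x'\in G}\big\{u^*(x')+L|x-x'|+|t-y^*(x')|\big\}.
\]
This function is Lipschitz and nondecreasing in $t$, and $\Psi(\cdot,y)=y+u$ a.e. in $\Omega$. The bound $|\Psi(\cdot,0)|\le|y+u|+2|y|$ shows that $\Psi(\cdot,0)$ has zero trace on $\partial\Omega$. Lemma~\ref{L2.5} now gives $\D(y+u)\ge0$, contrary to Proposition~\ref{P3.3}(i).
\end{proof}

\section{Attainability of Entropy Solutions for $N=2$}\label{S5}

In the plane we cannot prescribe the values of a function on a curve at small cost in $H^1$. We therefore work only with curves along which $y$ is already regular. The entropy inequalities will imply that the flux consists of such curves.

Let $N=2$. Since $\partial\Omega$ is Lipschitz, $\R^2\setminus\Omega$ has positive lower density at each of its points. Poincar\'e's inequality then gives
\begin{equation}\label{5.1}
u^*(p)=0\qquad\forall\,p\notin\Omega,\quad\forall\,u\in H^1_0(\Omega).
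\end{equation}

\begin{definition}
A Lipschitz curve $\gamma:[0,l]\to\R^2$ is a \emph{$y$-curve} if $t=y^*\circ\gamma$ is defined everywhere and is Lipschitz. An injective $y$-curve is a \emph{$y$-arc}. We put
\[
\Lambda(\gamma)=\int_0^l\big(2|\dot\gamma|+|\dot t|\big)\,ds.
\]
A function $u\in\mathcal L(y)$ is \emph{tame} on $\gamma$ if $u^*$ exists at every point of $\gamma$ and
\[
|u^*(\gamma(s))-u^*(\gamma(s'))|\le\Lambda(\gamma|_{[s,s']})\qquad\text{for all }s\le s'.
\]
\end{definition}

Thus $\Lambda(\gamma)$ is the length of the lifted curve $(\gamma,t)$ for the norm $2|x|+|t|$ on $\R^2\times\R$.

It is useful to express tameness through mean values. Put
\[
\kappa(\rho)=C_0\sup_p\big\|1+|\nabla y|\big\|_{L^2(B(p,\rho))},
\]
so that $\kappa(\rho)\to0$ as $\rho\to0$. Let $\gamma$ be a $y$-arc, let $s,s'\in[0,l]$, and let $0<\rho,\rho'<\frac12\operatorname{diam}\gamma$. Denote by $J$ the smallest interval containing the preimage under $\gamma$ of $\overline B(\gamma(s),2\rho)\cup\overline B(\gamma(s'),2\rho')$. We claim that $u\in\mathcal L(y)$ is tame on $\gamma$ if and only if
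\begin{equation}\label{5.2}
|u_{\gamma(s),\rho}-u_{\gamma(s'),\rho'}|\le\Lambda(\gamma|_J)+\kappa(\rho)+\kappa(\rho')
\end{equation}
for all such $s,s',\rho,\rho'$. Indeed, tameness implies \eqref{5.2} by Lemma~\ref{L1.1}(i). Conversely, since $\gamma$ is injective, $J$ shrinks to the interval between $s$ and $s'$ as $\rho,\rho'\to0$. The case $s=s'$ then gives the existence of $u^*(\gamma(s))$, and the general case gives tameness. In particular, the functions that are tame on a given $y$-arc form a closed subset of $\mathcal L(y)$.

In the next two lemmas, $y$ is a non-attainable weak solution and $\mathcal B$ is the set from Proposition~\ref{P3.3}.

\begin{lemma}\label{L5.2}
For any finite family of pairwise disjoint $y$-arcs in $\Omega$, some $u\in\mathcal B$ is tame on all of them.
\end{lemma}
\begin{proof}
We modify $y$ in a shrinking neighbourhood of each arc. These neighbourhoods are eventually disjoint and contained in $\Omega$. So it is enough to describe the construction and the estimates for one arc $\gamma$. Write $t=y^*\circ\gamma$.

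Step 1. We replace $\gamma$ by a path in the lattice $r\mathbb Z^2$, with $r$ small. Put $s_0=0$, and let $s_{i+1}$ be the first time after $s_i$ at which $|\gamma(s)-\gamma(s_i)|=r$. This process stops at some $s_n$. Write $x_i=\gamma(s_i)$. By Lemma~\ref{L1.1}(i), for each $i<n$ there is $\hat s_i\in[s_i,s_{i+1}]$ with
\begin{equation}\label{5.3}
|t(\hat s_i)-y_{x_i,r}|\le C_0\|\nabla y\|_{L^2(B(x_i,r))}.
\end{equation}

Let $q_i=r\lfloor x_i/r\rfloor$, with the integer part taken in each coordinate. The coordinates of $q_i$ and $q_{i+1}$ differ by at most $r$. Inserting at most one vertex between them, we obtain a lattice walk from $q_0$ to $q_{n-1}$. Give the label $i$ to $q_i$ and to the vertex inserted after it. Now erase the loops of the walk, each time keeping only the first of the two visits to the repeated vertex. The result is a path $\Pi_r$ with distinct vertices $p_0,p_1,\dots$. Their labels $i(0)\le i(1)\le\cdots$ take each value at most twice, and
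\begin{equation}\label{5.4}
|p_k-x_{i(k)}|\le3r,\qquad|p_k-\gamma(\hat s_{i(k)})|\le4r.
\end{equation}
Any Hausdorff limit of $\Pi_r$ as $r\to0$ is a connected subset of the arc $\gamma$ that contains both endpoints. Hence $\Pi_r\to\gamma$ in the Hausdorff distance.

Step 2. Define
\[
v_r=y+\sum_k\big(t(\hat s_{i(k)})-y\big)\,\omega^r_{p_k}.
\]
By \eqref{5.3}, \eqref{5.4} and Poincar\'e's inequality, the gradient of the $k$-th term has $L^2$-norm at most $C\|\nabla y\|_{L^2(B(p_k,4r))}$. These balls have bounded overlap, and they lie within distance $8r$ of the null set $\gamma$. Hence $v_r\to y$ in $H^1_0(\Omega)$.

Near $\Pi_r$ we have $v_r=\sum_kt(\hat s_{i(k)})\,\omega^r_{p_k}$. This function is smooth, is monotone on each edge of $\Pi_r$, and equals $t(\hat s_{i(k)})$ at $p_k$. Consider the part of $\Pi_r$ between two vertices with labels $i\le i'$. The variation of $v_r$ on it is at most that of $t$ on $[\hat s_i,\hat s_{i'}]$. Its length is at most $2r(i'-i+1)$, while $\gamma|_{[\hat s_i,\hat s_{i'}]}$ has length at least $r(i'-i-1)$. By \eqref{3.2}, the variation of any element of $\mathcal L(v_r)$ on this part of $\Pi_r$ is at most
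\begin{equation}\label{5.5}
\Lambda\big(\gamma|_{[\hat s_i,\hat s_{i'}]}\big)+4r.
\end{equation}

Step 3. Take $u_r\in\mathcal L(v_r)$ converging to some $u\in\mathcal B$ along a sequence $r\to0$. Fix $s,s',\rho,\rho'$ as in \eqref{5.2}. For small $r$, the path $\Pi_r$ meets all circles about $\gamma(s)$ with radii in $(\rho/2,\rho)$. Lemma~\ref{L1.1}(i) gives a point $x\in\Pi_r\cap B(\gamma(s),\rho)$ with
\[
|u_r^*(x)-(u_r)_{\gamma(s),\rho}|\le\kappa(\rho)+C_0\|\nabla(v_r-y)\|_2.
\]
In the same way we find a point $x'$ for $s'$ and $\rho'$. By \eqref{5.4}, for small $r$ the endpoints of the edges containing $x$ and $x'$ have their times $\hat s_i$ in $J$. So \eqref{5.5} gives $|u_r^*(x)-u_r^*(x')|\le\Lambda(\gamma|_J)+4r$. Letting $r\to0$, we obtain \eqref{5.2} for $u$.
\end{proof}

\begin{lemma}\label{L5.3}
Some $u\in\mathcal B$ is tame on every nonconstant $y$-curve in $\R^2$.
\end{lemma}
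\begin{proof}
Step 1. Let $\gamma_1,\dots,\gamma_n$ be arbitrary $y$-arcs, identified with their images. Put $X_0=\R^2\setminus\Omega$ and $X_k=X_{k-1}\cup\gamma_k$. We call the connected components of the sets $\gamma_k\setminus X_{k-1}$ \emph{pieces}. There are at most countably many pieces. They are pairwise disjoint, lie in $\Omega$, and cover $X_n\setminus X_0$. By Lemma~\ref{L5.2} and the compactness of $\mathcal B$, some $u\in\mathcal B$ is tame on every compact subarc of every piece. Then $u^*$ has a limit at each end of a piece. By Lemma~\ref{L1.1}(ii), $u$ is tame on the closure of each piece.

We show by induction that $u^*$ is continuous on $X_k$. For $k=0$ this follows from \eqref{5.1}. As $X_{k-1}$ and $\gamma_k$ are closed, it suffices in the induction step to prove that $u^*\circ\gamma_k$ is continuous at each $s$. If $\gamma_k(s)\notin X_{k-1}$, this is clear. Otherwise let $s'\to s$. Among the parameters between $s$ and $s'$ which are mapped into $X_{k-1}$, let $s''$ be the closest to $s'$. Then $u^*(\gamma_k(s''))\to u^*(\gamma_k(s))$ by the induction hypothesis. If $s''\ne s'$, the subarc between $s''$ and $s'$ lies in the closure of a piece. So $u^*(\gamma_k(s'))-u^*(\gamma_k(s''))\to0$, and continuity follows.

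Step 2. We show that this $u$ is tame on every $\gamma_k$. Let $\mathcal H$ be the one-dimensional Hausdorff measure for the norm $2|x|+|t|$, and write $\widehat E=\{(x,y^*(x)):x\in E\}$. On a lifted arc, $\mathcal H$ is the arclength measure. Let $E$ be a subarc of $\gamma_k$ with endpoints $x,x'$. By Step 1, $u^*(E)$ is an interval, and by \eqref{5.1}, $u^*(E\cap X_0)\subset\{0\}$. On each piece $P$, the function $u^*$ is $1$-Lipschitz with respect to lifted arclength. Therefore
\[
|u^*(x)-u^*(x')|\le|u^*(E)|\le\sum_P|u^*(E\cap P)|\le\sum_P\mathcal H(\widehat{E\cap P})\le\mathcal H(\widehat E)=\Lambda(E),
\]
where the absolute value of a subset of $\R$ denotes its Lebesgue measure.

Step 3. Using the compactness of $\mathcal B$ again, we obtain one $u\in\mathcal B$ which is tame on all $y$-arcs. Let $\gamma$ be a $y$-curve with $\gamma(s)\ne\gamma(s')$. The image of the lift of $\gamma|_{[s,s']}$ contains an arc with the same endpoints and with no greater length. Parametrized by arclength, this arc is the lift of a $y$-arc. Hence $u^*$ exists at $\gamma(s)$ and $\gamma(s')$ and satisfies the required inequality. This proves the lemma.
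\end{proof}

\begin{proposition}\label{P5.4}
If $N=2$, then every entropy solution is attainable.
\end{proposition}
\begin{proof}
Suppose that an entropy solution $y$ is not attainable. Let $u\in\mathcal B$ be given by Lemma~\ref{L5.3}, and put $\psi=y+u$. We show that $\D(\psi)\ge0$, contrary to Proposition~\ref{P3.3}(i).

Step 1. We lift the flux to the graph of $y$. Write $f=-\Div F$ with $F\in L^2(\Omega;\R^2)$. The field $\sigma=A\nabla y-F$ is integrable and solenoidal in $\Omega$, and
\[
\D(\psi')=-\int_\Omega\sigma\cdot\nabla\psi'\,dx\qquad\forall\,\psi'\in\mathcal T,
\]
with an integrable integrand. The domain $\Omega$ has finitely many holes. Choose a point $z_i$ in the interior of each. After adding to $F$ a linear combination of the fields $(x-z_i)/|x-z_i|^2$, we may assume that the flux of $\sigma$ around each hole is zero. Then $\sigma=\nabla^\perp w$ with $w\in W^{1,1}(\Omega)$. An extension of $w$ to $W^{1,1}(\R^2)$ extends $\sigma$ to an integrable solenoidal field on $\R^2$.

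Let $\mu$ be the measure from Lemma~\ref{L2.6}. Define a finite vector measure $\mathbf T$ on $\R^3$ by setting, for $X=(X',X_3)$,
\[
\int X\cdot d\mathbf T=\int_{\R^2}\big(\sigma\cdot X'(x,y)+(\sigma\cdot\nabla y)\,X_3(x,y)\big)\,dx+\int X_3\,d\mu.
\]
For $\Phi\in C_0^\infty(\R^3)$, identity \eqref{2.6} gives
\[
\int\nabla\Phi\cdot d\mathbf T=\int_{\R^2}\sigma\cdot\nabla_x\Phi(x,0)\,dx-\D\big(\Phi(\cdot,y)-\Phi(\cdot,0)\big)+\int\partial_t\Phi\,d\mu=0.
\]
Thus $\Div\mathbf T=0$. Fix $l>0$, and let $\eta$ be the measure from Theorem~\ref{T1.2}.

By the Lusin property of Sobolev functions \cite[Section 6.6]{EG}, there are Borel sets $G_n$ and functions $\psi_n\in C^1(\R^2)$ such that $G=\bigcup_nG_n$ has full measure and
\[
\psi^*=\psi_n,\qquad\nabla\psi=\nabla\psi_n\qquad\text{on }G_n.
\]
We may assume that $y^*$ exists on $G$. The first two components of $\mathbf T$ are concentrated on the graph of $y^*$ over $G$. On the set where the first two components of $\nu=d\mathbf T/d|\mathbf T|$ vanish, we have $\mathbf T=(0,0,\mu)$, because $\sigma\cdot\nabla y=0$ wherever $\sigma=0$. Hence, for $\eta$-a.e. curve $\Gamma=(\gamma,t)$ and a.e. $s$,
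\begin{equation}\label{5.6}
\begin{aligned}
\dot\gamma(s)\ne0\quad&\Longrightarrow\quad\gamma(s)\in G\ \text{ and }\ t(s)=y^*(\gamma(s)),\\
\dot\gamma(s)=0\quad&\Longrightarrow\quad\dot t(s)=1.
\end{aligned}
\end{equation}
The second implication uses the sign of $\mu$.

Step 2. Fix a curve that satisfies \eqref{5.6} and for which $\gamma$ is nonconstant. Remove from $[0,l]$ the maximal initial and final intervals on which $\gamma$ is constant, and call the closure of the rest $J$. We claim that $\gamma|_J$ is a $y$-curve with $y^*\circ\gamma=t$.

Let $Z$ be the set of parameters at which the equality $t=y^*\circ\gamma$ fails. By \eqref{5.6}, $\mathcal H^1(\gamma(Z))\le\int_Z|\dot\gamma|\,ds=0$. Lemma~\ref{L1.1}(ii) shows that $y^*(\gamma(s))=t(s)$ at every $s$ such that $\gamma$ is not constant in any neighbourhood of $s$. Suppose that $[s_1,s_2]\subset(0,l)$, with $s_1<s_2$, is a maximal interval on which $\gamma$ is constant. Then $t(s_1)=y^*(\gamma(s_1))=t(s_2)$, whereas $\dot t=1$ on this interval. So there is no such interval, and the claim follows.

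Step 3. The function $u$ is tame on $\gamma|_J$. Therefore $g=\psi^*\circ\gamma=t+u^*\circ\gamma$ is Lipschitz on $J$, and $|\dot g-\dot t|\le2|\dot\gamma|+|\dot t|$ a.e. By \eqref{5.6}, this gives $\dot g\ge0$ a.e. on $\{\dot\gamma=0\}$. On $\gamma^{-1}(G_n)$ we have $g=\psi_n\circ\gamma$, so the derivatives of these two functions agree a.e. there. Hence $\dot g=\nabla\psi(\gamma)\cdot\dot\gamma$ a.e. on $\{\dot\gamma\ne0\}$.

For $M>0$, let $V_M$ be the field equal to $\nabla\psi$ on $G\cap\{|\psi^*|<M\}$ and to zero elsewhere. We obtain
\[
\int_0^lV_M(\gamma)\cdot\dot\gamma\,ds\le\int_J\frac{d}{ds}T_M(g)\,ds\le2M.
\]
The bound $2M$ also holds when $\gamma$ is constant. Now integrate with respect to $\eta$. This is legitimate, since
\[
\int\!\!\int_0^l|V_M(\gamma)\cdot\dot\gamma|\,ds\,d\eta=\int_{\R^2}|V_M\cdot\sigma|\,dx<\infty.
\]
The result is
\[
\int_{\{|\psi|<M\}}\sigma\cdot\nabla\psi\,dx\le\frac{2M\,|\mathbf T|(\R^3)}{l}.
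\]
Letting first $l\to\infty$ and then $M\to\infty$, we conclude that $\D(\psi)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.3}]
Part (a) follows from Propositions~\ref{P2.7}, \ref{P4.1} and \ref{P5.4}. If $y_k=y(S+K_k,f)\rightharpoonup y$, then $\int_\Omega S\nabla y_k\cdot\nabla y_k\,dx=\langle f,y_k\rangle$, and hence
\[
\lim_{k\to\infty}\int_\Omega S\nabla(y_k-y)\cdot\nabla(y_k-y)\,dx=[y,y]_A.
\]
Together with (a) and Lemma~\ref{L2.6}, this proves (b).

Finally, a bounded skew-symmetric matrix $K'$ is the a.e. limit of uniformly bounded skew-symmetric matrices $K'_n$ with entries in $C_0^\infty(\Omega)$. For $y'=y(S+K',f)$, estimate \eqref{2.2} gives
\[
\|\nabla(y(S+K'_n,f)-y')\|_2\le\alpha^{-1}\|(K'_n-K')\nabla y'\|_2\to0.
\]
So each $K_k$ can be replaced by a smooth compactly supported matrix.
\end{proof}

\section{On the Variational Limit of Regularized OCPs}\label{S6}

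Let $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$, and let $\mathfrak A_{ad}\subset\mathfrak A$ be nonempty and compact in $L^2$. The class of controls in \cite{HK} has these properties. Let $\Xi$ be the set of pairs $(A,y)$ such that $A\in\mathfrak A_{ad}$ and $y$ is a weak solution. Let $\Xi_{ent}$ be the subset on which $y$ is an entropy solution.

For $\e>0$, let $\mathfrak A^\e_{ad}$ consist of the bounded matrices $S+K'\in\mathfrak A$ such that $\|K'-K\|_2\le\e$ for some $S+K\in\mathfrak A_{ad}$. The regularized OCP is the minimization of $I$ over
\[
\Xi_\e=\big\{(A,y(A,f)):\ A\in\mathfrak A^\e_{ad}\big\}.
\]
Below, $\e$ runs through a sequence tending to zero.

\begin{theorem}\label{T6.1}
Under these assumptions, put $I_0(A,y)=I(A,y)+[y,y]_A$.
\begin{enumerate}
\item[(i)] Every sequence $(A_\e,y_\e)\in\Xi_\e$ has a $\tau$-convergent subsequence. Along any such subsequence, the limit $(A,y)$ lies in $\Xi_{ent}$ and $I(A_\e,y_\e)\to I_0(A,y)$.
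\item[(ii)] Every pair in $\Xi_{ent}$ is the $\tau$-limit of a sequence $(A_\e,y_\e)\in\Xi_\e$.
\item[(iii)] The set $\Xi_{ent}$ is nonempty and sequentially $\tau$-compact, and
\[
\lim_{\e\to0}\ \inf_{\Xi_\e}I=\min_{\Xi_{ent}}I_0.
\]
The minimizers on the right are exactly the $\tau$-cluster points of sequences $(A_\e,y_\e)\in\Xi_\e$ with $I(A_\e,y_\e)-\inf_{\Xi_\e}I\to0$.
\item[(iv)] This limit equals $\inf_\Xi I$ if and only if OCP \eqref{0.1} has an optimal pair whose state is a renormalized solution.
\end{enumerate}
\end{theorem}
\begin{proof}
For every weak solution,
\[
I_0(A,y)=\|y-y_d\|_2^2+\langle f,y\rangle.
\]
This expression is sequentially continuous for weak convergence in $H^1_0(\Omega)$, and it equals $I$ on $\Xi_\e$. By Lemma~\ref{L2.6}, all entropy solutions satisfy the bound \eqref{2.2}. The compactness of $\mathfrak A_{ad}$ and Proposition~\ref{P2.7} now give (i), and they show that $\Xi_{ent}$ is nonempty and compact. Assertion (ii) follows from Theorem~\ref{T2.3}(a). The lower bound in (iii) follows from (i), and the upper bound from (i) and (ii). These two assertions also give the description of the minimizers. For (iv), note that $I_0\ge I\ge\inf_\Xi I$ on $\Xi_{ent}$, and that $I_0=I$ exactly at the renormalized solutions.
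\end{proof}

\section{Examples of Non-Attainable Solutions}\label{S7}

Let $\Omega$ be the unit ball in $\R^3$. We use the coordinates $r=|x|$, $s=x_3/r$ and the azimuth $\vartheta$, so that $dx=r^2\,dr\,ds\,d\vartheta$. Integrals over the unit sphere $\Sigma$ are taken with respect to $ds\,d\vartheta$. For $W\in C^\infty([0,1]\times[-1,1])$ with $W(r,\pm1)=0$, we set
\begin{equation}\label{7.1}
A=\mathrm{Id}+K,\qquad K\xi=W(r,s)\,\nabla\vartheta\times\xi,\qquad a(s)=W_s(0,s).
\end{equation}
Then $|K|\le C/r$, so $A\in\mathfrak A$. Also $\int_\Sigma a=0$. The singularity is of the type introduced in \cite{Zh04}: the flow enters the origin in the directions where $a<0$ and leaves it where $a>0$.

\begin{proposition}\label{P7.1}
Let $y$ be a smooth function of $(r,x/r)\in[0,1]\times\Sigma$ which vanishes for $r=1$. Let $Y$ be its value for $r=0$, and assume that $\int_\Sigma aY=0$. Then $y$ is a weak solution for the matrix \eqref{7.1} and
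\[
f=-\Delta y+r^{-2}(W_sy_r-W_ry_s)\in H^{-1}(\Omega),
\]
and $[y,y]_A=-\frac12\int_\Sigma aY^2$. It is attainable if and only if
\begin{equation}\label{7.2}
\int_\Sigma a\,H(Y)\le0\qquad\text{for all convex }H:\R\to\R.
\end{equation}
It suffices to check \eqref{7.2} for $H(t)=|t-c|$, $c\in\R$.
\end{proposition}
\begin{proof}
We have $|\nabla y|\le C/r$, so $y\in H^1_0(\Omega)$. The function $Qy=r^{-2}(W_sy_r-W_ry_s)$ is $O(r^{-2})$, and hence lies in $L^{6/5}(\Omega)\subset H^{-1}(\Omega)$. For $\varphi\in C_0^\infty(\R^3)$,
\[
K\nabla y\cdot\nabla\varphi=r^{-2}W\,(y_s\varphi_r-y_r\varphi_s).
\]
Integration by parts in $r$ and $s$ gives
\begin{equation}\label{7.3}
\int_\Omega K\nabla y\cdot\nabla\varphi\,dx=\int_\Omega\varphi\,Qy\,dx+\varphi(0)\int_\Sigma aY.
\end{equation}
This identity does not use the assumption $\int_\Sigma aY=0$. By approximation it holds for all $C^1$-functions of $(r,x/r)$ that vanish for $r=1$.

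Under our assumption, \eqref{7.3} shows that $y$ is a weak solution and $[y,\psi]_A=\int_\Omega\psi\,Qy\,dx$. Let $H(t)=\int_0^th$. Applying \eqref{7.3} to $H(y)$, we find
\[
\D(\varphi h(y))=\int_\Omega\varphi\,Q(H(y))\,dx-\int_\Omega K\nabla H(y)\cdot\nabla\varphi\,dx=-\varphi(0)\int_\Sigma aH(Y).
\]
Taking $\varphi=1$ on $\Omega$ and $h(t)=t$ on the range of $y$, we get the value of $[y,y]_A$. Affine functions $H$ contribute zero to \eqref{7.2}. On a bounded interval, a convex function is a uniform limit of affine functions plus nonnegative combinations of the functions $|t-c|$. The remaining assertions now follow from Theorem~\ref{T2.3}.
\end{proof}

Condition \eqref{7.2} says that the distribution of the values leaving the origin is dominated, in the convex order, by the distribution of the values entering it.

\begin{theorem}\label{T7.2}
In the unit ball of $\R^3$, with $A^{sym}=\mathrm{Id}$, each of the following occurs for some $A\in\mathfrak A$ and $f\in H^{-1}(\Omega)$.
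\begin{enumerate}
\item[(a)] A weak solution satisfies the energy equality but is not attainable.
\item[(b)] The set of attainable solutions is not convex.
\end{enumerate}
\end{theorem}
\begin{proof}
Step 1. For (a), take $W=(s^2-1)/2$, so that $a=s$. Up to a rotation, this is the matrix of \cite[Section 5]{HK}. Let $y=(1-r)Y$ with $Y=5s^3-3s$. Then
\[
\int_{-1}^1sY\,ds=\int_{-1}^1sY^2\,ds=0,\qquad\int_{-1}^1sY^3\,ds=\frac{192}{385}.
\]
Hence $y$ is a weak solution with $[y,y]_A=0$. The function $H(t)=t^3+6t^2$ is convex on the range $[-2,2]$ of $Y$, and its convex extension violates \eqref{7.2}.

Step 2. For (b), we first construct a matrix with an explicit solution of the homogeneous equation. Choose $\chi\in C^\infty([0,1])$ with $\chi'<0$, $\chi(0)=1$, and $\chi(r)=r^{-2}-r$ near $r=1$. Then $(r^2\chi')'-2\chi$ vanishes near $r=1$. So there is an even function $P\in C^\infty([-1,1])$, equal to zero near $0$, such that
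\[
\frac{d}{dr}P(\chi(r))=-\frac{(r^2\chi')'-2\chi}{\chi^2}.
\]
Put
\[
z=\chi(r)\,s,\qquad W=z\,\big(P(\chi)-P(z)\big).
\]
The function $W$ is smooth, is odd in $s$, and vanishes for $s=\pm1$. Thus $a$ is even and $\int_\Sigma as=0$. Moreover,
\[
W_sz_r-W_rz_s=-\chi^2s\,\frac{d}{dr}P(\chi)=\big((r^2\chi')'-2\chi\big)s=r^2\Delta z.
\]
The distribution $\Delta z$ has no singular part at the origin, since $|\nabla z|\le C/r$. By Proposition~\ref{P7.1}, $z$ is a weak solution with $f=0$. In particular, $\frac12\int_\Sigma as^2=\|\nabla z\|_2^2>0$, so $a\not\equiv0$.

Step 3. Let $\lambda_\pm$ be the probability measures on $\Sigma$ proportional to $a^\pm\,ds\,d\vartheta$. Under each of them, $\vartheta$ is uniform and independent of $s$, and the law of $s$ is symmetric. For a function $U$ on $\Sigma$ put
\[
E_U(c)=\int|U-c|\,d\lambda_--\int|U-c|\,d\lambda_+.
\]
If $U$ has mean zero for both measures, condition \eqref{7.2} for $U$ means that $E_U\ge0$.

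Let $\delta=\frac14\int|s|\,d\lambda_-\in(0,\frac14]$, and divide the range of $\vartheta$ into four equal intervals. Define $Y_0$ to take on them the successive values
\begin{align*}
8,\quad0,\quad-8,\quad0&\qquad\text{where }a\le0,\\
4+\delta,\quad4+\delta,\quad-4-\delta,\quad-4-\delta&\qquad\text{where }a>0.
\end{align*}
Then $E_{Y_0}(0)=-\delta$. For $U=Y_0\pm s$ and $|c|\le5+\delta$, integration in $\vartheta$ gives
\begin{align*}
\int|U-c|\,d\lambda_-&=4+\frac12\int|{\pm s}-c|\,d\lambda_-\ge4+\max\{2\delta,|c|/2\},\\
\int|U-c|\,d\lambda_+&\le\max\{4+\delta,\,1+|c|\}.
\end{align*}
Hence $E_{Y_0\pm s}(c)\ge\delta$ for these $c$.

Multiplying $Y_0$ by a suitable cut-off function, we obtain $Y\in C^\infty(\Sigma)$ which is odd under $\vartheta\mapsto\vartheta+\pi$ and satisfies
\[
|Y|\le|Y_0|,\qquad\int|Y-Y_0|\,d(\lambda_++\lambda_-)<\delta.
\]
The functions $Y$ and $Y\pm s$ have mean zero for both measures. We have $E_Y(0)<0$, and $E_{Y\pm s}(c)>0$ for $|c|\le5+\delta$. For $|c|>5+\delta$, the function $Y\pm s-c$ has constant sign $\lambda_+$-a.e. So the second integral in $E_{Y\pm s}(c)$ equals $|c|$, while the first is at least $|c|$ by Jensen's inequality. Thus $E_{Y\pm s}\ge0$ on $\R$.

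The three functions $y=(1-r)Y$, $y+z$ and $y-z$ are weak solutions with the same right-hand side. By Proposition~\ref{P7.1}, $y+z$ and $y-z$ are attainable, and their midpoint $y$ is not.
\end{proof}

\begin{remark}
The equality in Theorem~\ref{T6.1}(iv) can fail. Let $\mathfrak A_{ad}$ contain the matrix $A$ of Step 2, and take $f=0$ and $y_d=z$. By the energy inequality, the only entropy solution for any control is zero. Hence the values of the regularized problems tend to $\|z\|_2^2$. On the other hand,
\[
I(A,\lambda z)=(1-\lambda)^2\|z\|_2^2+\lambda^2\|\nabla z\|_2^2<\|z\|_2^2
\]
for small $\lambda>0$. So no optimal pair of \eqref{0.1} is attainable in this case. A non-attainable optimal pair for a modified cost functional was given in \cite[Section 5]{HK}.
\end{remark}

\end{document}
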